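\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\renewcommand\epsilon\varepsilon
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cc}{\mathbf{c}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{Sharp Limits on the Computation of Approximate Fibrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate fibrations are meant to recover the symmetries of a graph after noise has destroyed them. We determine how well this can be done in polynomial time. Suppose that a weighted graph has an $\epsilon$-approximate fibration onto $k$ nodes. For every fixed $k\ge2$, one can find a $k\epsilon$-approximate fibration onto at most $k$ nodes; with any smaller error, it is NP-hard to merge even two nodes. Tolerating outliers is of little help. For every $\epsilon>0$, on graphs with bounded degrees and weights, it is NP-hard to tell whether there is an $\epsilon$-approximate base with $O(\epsilon^{-1}\log\epsilon^{-1})$ nodes, or whether saving $1\%$ of the nodes forces an \emph{average} error above an absolute constant. The same holds for unlabelled graphs in which a fraction $\epsilon$ of the arcs is wrong. In particular, we prove the NP-hardness conjecture of~\cite{BVM}.
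\end{abstract}

\section{Introduction and Motivations}

Every graph has a minimum base, the smallest graph onto which it can be fibred~\cite{BV}, and partition refinement finds it in almost linear time~\cite{PT}. The same construction is known as colour refinement, as lumping of Markov chains and as probabilistic bisimulation. It is very fragile: an arbitrarily small perturbation of the weights can turn a base with two nodes into one as large as the graph itself.

Approximate versions have therefore been proposed many times: for Markov decision processes~\cite{EM}, Markov chains~\cite{KT}, differential equations~\cite{CTTV}, biological networks~\cite{BLM} and graph data~\cite{KS,STTV}. Boldi, Velarde and Makse~\cite{BVM} recently gave a general formulation, for graphs labelled on a metric monoid. They study the least number $\beta_G(\epsilon)$ of nodes onto which $G$ can be fibred with error $\epsilon$, conjecture that computing it is NP-hard, and propose a greedy heuristic. NP-hardness is known for close relatives of this problem~\cite{EM,KS}; for labelled Markov chains, Kiefer and Tang~\cite{KT} proved it even for quotients with five states.

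These hardness results concern the exact optimum at the exact tolerance, and applications need neither. If a large network is a slightly noisy copy of one with a small base, we would be satisfied with a much larger base, a much larger error, and some nodes on which the error is not controlled at all. The question behind the approximate theory is whether refinement can be made robust in this generous sense.

\smallskip
We answer this question. Let $G$ have $n$ nodes and real labels, and assume $\beta_G(\epsilon)\le k$.
\begin{itemize}
\item For every fixed $k\ge2$ there is a sharp threshold at error $k\epsilon$. With that error, a base with at most $k$ nodes can be found in polynomial time (Theorem~\ref{thm:alg}). With any smaller error, it is NP-hard to find one with $n-1$ nodes (Theorem~\ref{thm:threshold}).
\item Up to a factor $O(\log k)$, the obstruction remains if the output is judged by its average error and may keep $99\%$ of the nodes, even when degrees and weights are bounded by absolute constants. It also remains when the noise consists of a few wrong arcs in an unlabelled graph (Theorem~\ref{thm:robust}).
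\end{itemize}
Thus, unless $\mathrm P=\mathrm{NP}$, no efficient algorithm can guarantee a $1\%$ reduction with an error that tends to zero with the noise, independently of $k$. The second result rests on the PCP theorem and on a rounding lemma for almost-invariant equivalence relations. As an application, we obtain a similar lower bound for the compression of neural networks with two hidden layers.

\section{Notations and Preliminaries}\label{sec:notations}

\paragraph{Labelled graphs.} We follow~\cite{BVM}. Graphs are finite and directed, loops and parallel arcs are allowed, and $n=|N_G|$ is the number of nodes. Arcs are labelled on a commutative monoid $M$ with a translation-invariant metric $d$. Unless otherwise stated, $M=(\RR,+,0)$ with the usual distance, and inputs are rational. An unlabelled graph has all labels equal to $1$. We write $W(C,x)$ for the sum of the labels of the arcs going from the set $C$ to the node $x$.

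\paragraph{Approximate equitable partitions.} Let $\Pi$ be a partition of $N_G$, with equivalence relation $\sim$, and let $[x]$ be the part containing $x$. The vector of in-weights of $x$ is $\w_x=(W(C,x))_{C\in\Pi}$. The distance between two vectors is the sum of the distances between their components. If we pass to a coarser partition, adding up the corresponding components, distances do not increase.

The partition is \emph{$\epsilon$-equitable} if there are \emph{centers} $\cc_D\in M^\Pi$, one for each part $D$, such that $d(\w_x,\cc_{[x]})\le\epsilon$ for all $x$. The least number of parts of such a partition is $\beta_G(\epsilon)$. The \emph{mean inequity} of $\Pi$ is
\[
\bar\upsilon(\Pi)=\inf_{(\cc_D)}\ \frac1n\sum_{x\in N_G}d(\w_x,\cc_{[x]}).
\]
It is at most $\epsilon$ if $\Pi$ is $\epsilon$-equitable.

\paragraph{Approximate fibrations.} The fibres of an epimorphic $\epsilon$-approximate fibration, in the sense of~\cite{BVM}, form an $\epsilon$-equitable partition: the centers are the in-weights of the nodes of the base. Conversely, the projection onto the quotient by an $\epsilon$-equitable partition is an $\epsilon$-approximate fibration, once the arc from $C$ to $D$ is labelled by the $C$-component of $\cc_D$. So we shall only work with partitions.

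\paragraph{Formulas.} A \emph{formula} consists of a set $V$ of variables and a list of $m$ \emph{clauses}. A clause is a triple of variables, with repetitions allowed, and every variable occurs in some clause. An assignment $\alpha\colon V\to\{0,1\}$ satisfies a clause if exactly one of its three entries has value $1$. Deciding satisfiability is NP-complete~\cite{Sch}. We also need the following standard form of the PCP theorem.

\begin{lemma}\label{lem:pcp}
There is a constant $\gamma>0$ such that, for formulas in which each variable occurs a bounded number of times, it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates at least $\gamma m$ clauses.
\end{lemma}
\begin{proof}
The corresponding statement holds for 3SAT with five occurrences per variable~\cite{ALMSS,Fei}. For each variable $v$, add new variables $\bar v,t_v,f_v$ and the clauses $(t_v,f_v,f_v)$ and $(v,\bar v,f_v)$, which force $\bar v$ to be the negation of $v$. Replace each disjunction of literals $x\vee y\vee z$ by $(\bar x,a,b)$, $(b,y,c)$, $(c,e,\bar z)$, with new variables $a,b,c,e$; these can be satisfied exactly when the disjunction is true. The number of clauses grows by a constant factor, and each violated clause accounts for at most five false disjunctions.
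\end{proof}

\section{Computing approximate bases}\label{sec:alg}

There is in general no coarsest $\epsilon$-equitable partition~\cite{BVM}. One can, however, compute a partition that is coarser than all of them, by never separating two nodes that could belong together. Refinement by transitive closure appears in~\cite{CTTV}, and a bicriteria algorithm for Markov decision processes in~\cite{EM}. We record the following bound for comparison, and claim no novelty for it.

\begin{proposition}\label{prop:closure}
Over any metric monoid, given $G$ and $\epsilon$, polynomially many operations suffice to compute a $4k\epsilon$-equitable partition with at most $k=\beta_G(\epsilon)$ parts, together with its centers.
\end{proposition}
\begin{proof}
Start from $\Pi=\{N_G\}$. Join two nodes by an edge if they lie in the same part and $d(\w_x,\w_y)\le2\epsilon$, replace $\Pi$ by the connected components, and repeat until nothing changes. Let $\Xi$ be $\epsilon$-equitable with $k$ parts. As long as $\Xi$ is finer than $\Pi$, each of its parts is a clique, so $\Xi$ remains finer than $\Pi$. At the end, two nodes of the same part are joined by a shortest path, which has at most two nodes in each of these $k$ cliques. Hence the vector of any node of a part can serve as its center.
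\end{proof}

For real labels and fixed $k$ we can replace $4k$ by $k$, which will turn out to be the exact threshold. Instead of linking nodes that are close, we guess balls that contain the unknown parts, and link balls that share a node.

Let $\Pi$ have $p$ parts. A \emph{candidate} is a point $\cc\in\RR^p$ that solves $p$ linearly independent equations of the form
\[
\langle\sigma,\w_x-\cc\rangle=\epsilon,\qquad\sigma\in\{-1,1\}^p,\quad x\in N_G.
\]
There are at most $(2^pn)^p$ candidates. A \emph{$\Pi$-ball} is a non-empty set of the form $\{x\in D:d(\w_x,\cc)\le\epsilon\}$, where $D\in\Pi$ and $\cc$ is a candidate.

\begin{algorithm}[t]
\caption{$\textsc{Search}(\Pi)$, first called with $\Pi=\{N_G\}$}\label{alg:search}
\begin{algorithmic}[1]
\For{each family of at most $k$ $\Pi$-balls covering $N_G$}
  \State $\Pi'\gets$ the finest partition in which every ball of the family lies within a part
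  \If{$\Pi'=\Pi$}
    \State output $\Pi$ and halt
  \Else
    \State $\textsc{Search}(\Pi')$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every fixed $k$, Algorithm~\ref{alg:search} runs in polynomial time. If $\beta_G(\epsilon)\le k$, it outputs a $k\epsilon$-equitable partition with at most $k$ parts.
\end{theorem}
\begin{proof}
Each $\Pi'$ is finer than $\Pi$ and has at most $k$ parts. So the recursion has depth at most $k$, and there are $(2^kn)^{O(k^3)}$ calls.

Suppose that $\Pi$ is output. In a normed space, two intersecting balls with centers $\cc,\cc'$ and radii $r,r'>0$ lie in the ball of radius $r+r'$ around $(r\cc+r'\cc')/(r+r')$. Each part of $\Pi$ is a union of at most $k$ $\Pi$-balls, which can be ordered so that each one after the first meets an earlier one. By induction, the vectors of the part lie in a ball of radius $k\epsilon$. (For $\epsilon=0$ they simply coincide.)

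It remains to show that something is output. Let $\Xi$ be $\epsilon$-equitable with at most $k$ parts, and consider a call in which $\Xi$ is finer than $\Pi$, such as the first one. For $S\in\Xi$, the points within distance $\epsilon$ of all the vectors $\w_x$, $x\in S$, form a non-empty polytope, defined by the inequalities $\langle\sigma,\w_x-\cc\rangle\le\epsilon$. Any of its vertices is a candidate, so $S$ lies in a $\Pi$-ball. Choosing one such ball for each $S$ gives a covering family for which $\Xi$ is finer than $\Pi'$. Following these choices, the algorithm reaches an output, unless it has already produced one.
\end{proof}

\section{Port graphs}\label{sec:ports}

Our two main lower bounds use graphs with heavy arcs, which impose exact conditions on a partition, and light loops, which carry all the noise.

\begin{definition}[Port graph]
Let $N$ be a finite set with maps $f_1,\dots,f_s\colon N\to N$ (the \emph{ports}), $T\colon N\to N^3$ (the \emph{triples}) and $h\colon N\to[0,\omega]$ (the \emph{heights}). The associated \emph{port graph of scale $\omega$} has node set $N$, and the following arcs into each node $x$:
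\begin{enumerate}
\item an arc from $f_i(x)$ labelled $2^{i+2}\omega$, for $i=1,\dots,s$;
\item an arc labelled $2\omega$ from each of the three entries of $T(x)$;
\item a loop labelled $h(x)$.
\end{enumerate}
Given a partition, two nodes $x\sim y$ \emph{agree} if $f_i(x)\sim f_i(y)$ for all $i$, and every part contains as many entries of $T(x)$ as of $T(y)$.
\end{definition}

\begin{lemma}\label{lem:ports}
Let $x\sim y$ in a port graph of scale $\omega$.
\begin{enumerate}
\item If $x$ and $y$ agree, then $\w_x-\w_y$ equals $h(x)-h(y)$ in the component $[x]$ and $0$ elsewhere.
\item Otherwise, $d(\w_x,\w_y)\ge\omega$.
\end{enumerate}
In both cases, $d(\w_x,\w_y)\ge|h(x)-h(y)|$.
\end{lemma}
\begin{proof}
We have $W(C,x)=2\omega\,p_C(x)+h(x)\mathbf 1_C(x)$, where
\[
p_C(x)=\sum_{i=1}^s2^{i+1}\mathbf 1_C(f_i(x))+(\text{number of entries of $T(x)$ in $C$}).
\]
The last term is at most $3$, so every term can be read off the binary expansion of $p_C(x)$. Thus $x$ and $y$ agree if and only if $p_C(x)=p_C(y)$ for all $C$, which gives the first item. If $p_C(x)\ne p_C(y)$, then $|W(C,x)-W(C,y)|\ge2\omega-\omega$.
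\end{proof}

\begin{example}\label{ex:chain}
Suppose that all equivalent nodes agree, and that there are $k$ parts, the $j$-th having heights in $[2j,2j+2]$ for $0\le j<k$. Then the partition is $1$-equitable. A node of height $2j+2$ fits both part $j$ and part $j+1$, so it can represent a Boolean variable. An algorithm can avoid all these choices by merging consecutive parts, but then the heights $0$ and $2k$ end up together, and the error is $k$. In the next section we use ports to exclude every other way out.
\end{example}

\section{The threshold}\label{sec:threshold}

\begin{theorem}\label{thm:threshold}
Fix $k\ge2$. For graphs of in-degree $8$ with labels in $\{0,1,\dots,128k\}$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item\label{enu:yes} $\beta_G(1)\le k$;
\item\label{enu:no} $\beta_G(r)=n$ for every $r<k$.
\end{enumerate}
\end{theorem}
\begin{proof}
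Given a formula, let $q$ be the least prime with $q\ge\max(2k,|V|,m+1)$. The nodes are the pairs $(u,j)$ with $u\in\ZZ_q\sqcup V$ and $0\le j<k$, so $n\le q^2$. We define a port graph of scale $2k$ with four ports:
\begin{itemize}
\item $f_1(u,j)=(u+1,j)$ for $u\in\ZZ_q$, and $f_1(u,j)=(u,j)$ for $u\in V$;
\item $f_2(u,j)=(u,\min(j+1,k-1))$;
\item $f_3$ and $f_4$ take values in $\ZZ_q\times\{0\}$, and are chosen so that $x\mapsto(f_3(x),f_4(x))$ is injective.
\end{itemize}
For each clause $(v_1,v_2,v_3)$, choose a different node $x\in\ZZ_q\times\{0\}$ and let $T(x)=((v_1,0),(v_2,0),(v_3,0))$. All the other nodes, including at least one in $\ZZ_q\times\{0\}$, receive the triple
\[
T_0=((0,1),(0,0),(0,0)).
\]
Finally, $h(0,j)=2j$, and $h(u,j)=2j+2$ for $u\ne0$.

\smallskip
\noindent\emph{A satisfiable formula gives case~\ref{enu:yes}.} Extend a satisfying assignment $\alpha$ by $0$ on $\ZZ_q$, and partition the nodes according to
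\[
\kappa(u,j)=\min(j+\alpha(u),k-1).
\]
Then $\kappa(f_1(x))=\kappa(x)$, $\kappa(f_2(x))=\min(\kappa(x)+1,k-1)$ and $\kappa(f_3(x))=\kappa(f_4(x))=0$. Every triple has one entry in part $1$ and two in part $0$. So equivalent nodes agree. The heights in part $j$ lie in $[2j,2j+2]$, and by Lemma~\ref{lem:ports} the partition is $1$-equitable.

\smallskip
\noindent\emph{An unsatisfiable formula gives case~\ref{enu:no}.} Consider an $r$-equitable partition with $r<k$. The vectors of equivalent nodes are at distance less than $2k$, so equivalent nodes agree. Suppose that two distinct nodes are equivalent. Applying $f_3$ or $f_4$, we get $(u,0)\sim(u',0)$ for two distinct $u,u'\in\ZZ_q$. Applying $f_1$ repeatedly gives $(a,0)\sim(a+u'-u,0)$ for all $a\in\ZZ_q$. Since $q$ is prime, $\ZZ_q\times\{0\}$ lies in one part.

Let $C$ be the part of $(0,1)$. If $(0,0)\notin C$, then $C$ contains exactly one entry of $T_0$, hence exactly one entry of the triple of every clause. Then $\alpha(v)=\mathbf 1_C(v,0)$ satisfies the formula, which is impossible. So $(0,0)\sim(0,1)$. Applying $f_2$ repeatedly to this pair and to $(0,0)\sim(1,0)$, we obtain
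\[
(0,0)\sim(0,1)\sim\dots\sim(0,k-1)\sim(1,k-1).
\]
The first and last nodes have heights $0$ and $2k$, so their vectors are at distance at least $2k$, a contradiction.
\end{proof}

Taking $k=2$, it is NP-hard to distinguish $\beta_G(1)\le2$ from $\beta_G(1)=n$. This proves the conjecture of~\cite{BVM}, and rules out every approximation ratio below $n/2$.

The proof uses only integer centers in one direction, and only distances between in-weights in the other. Hence it applies to every metric monoid containing an isometric copy of $(\NN,+,0)$. The reduction is also polynomial in $k$, so Proposition~\ref{prop:closure} is optimal up to the factor $4$ when $k$ is part of the input.

\section{Almost-invariant equivalence relations}\label{sec:stability}

The proof above follows long chains of implications, which a few exceptional nodes could break. To deal with the mean inequity, we need ports for which an almost-invariant equivalence relation is close to an invariant one. In this section all expectations are taken over independent uniform choices.

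\begin{definition}[Expanding family]
Let $F$ be a finite family of permutations of a finite set $Y$. For $g\colon Y\to\RR$, let
\[
\mathcal V(g)=\EE_{y,y'}|g(y)-g(y')|,\qquad
\mathcal E_F(g)=\EE_{f\in F}\,\EE_y|g(y)-g(f(y))|.
\]
The family is \emph{$K$-expanding} if $\mathcal V(g)\le K\mathcal E_F(g)$ for all $g$.
\end{definition}

By integrating over level sets, it suffices to check the inequality for indicator functions, so this is the usual notion of edge expansion. An expanding family generates a transitive group.

The next lemma assumes expansion on \emph{pairs}. Such expansion was used by Goldreich and Wigderson to construct robustly asymmetric graphs~\cite{GW}, and the dichotomy in the first item is akin to the one for almost automorphisms of expanders in~\cite{KuT}.

\begin{lemma}\label{lem:stability}
Let $F$ be a family of permutations of $Y$, closed under inverses and generating a transitive group $\Gamma$. Assume that $F$ is $K$-expanding on every orbit of $\Gamma$ on $Y\times Y$. Let $\sim$ be an equivalence relation on $Y$. Suppose that all but a fraction $\theta$ of the points are marked as \emph{good}, and that $x\sim y$ implies $f(x)\sim f(y)$ whenever $x,y$ are good and $f\in F$. If $\delta=4K\theta<1/3$, there is a $\Gamma$-invariant equivalence relation $\Theta$ such that:
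\begin{enumerate}
\item\label{enu:dense} the density of $\sim$ is at least $1-\delta$ on each orbit contained in $\Theta$, and at most $\delta$ on each other orbit;
\item\label{enu:count} if $\Theta$ is equality, then $\sim$ has at least $(1-3\delta)|Y|$ classes.
\end{enumerate}
\end{lemma}
\begin{proof}
\noindent\ref{enu:dense}. Let $\chi$ be the indicator of $\sim$ on an orbit, and let $\rho$ be its mean. Each coordinate of a random pair of the orbit is uniform in $Y$. Hence, for $f\in F$, the event that $\chi=1$ and $\chi\circ f=0$ has probability at most $2\theta$. The event that $\chi=0$ and $\chi\circ f=1$ has the same probability, because $f$ permutes the orbit. So
\[
\min(\rho,1-\rho)\le2\rho(1-\rho)=\mathcal V(\chi)\le4K\theta=\delta.
\]
Let $\Theta$ be the union of the orbits with $\rho\ge1-\delta$. It is invariant, reflexive and symmetric. If $(x,y),(y,z)\in\Theta$, a random $g\in\Gamma$ satisfies $g(x)\sim g(y)\sim g(z)$ with probability at least $1-2\delta>\delta$. Therefore $(x,z)\in\Theta$.

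\smallskip
\noindent\ref{enu:count}. Let $\xi(x,y)=1/|[x]|$ if $x\sim y$, and $\xi(x,y)=0$ otherwise. The sum of $\xi$ is $|Y|$, and its sum over the diagonal is the number of classes.

Fix $f\in F$. The function $\xi'=\xi\circ f$ is obtained in the same way from the relation $\sim'$, where $x\sim'y$ means $f(x)\sim f(y)$. Let $A$ be the set of points $x$ such that $x$ and $f(x)$ are both good. Since $f^{-1}\in F$, the two relations coincide on $A$. Let $S$ be a class of their common restriction, contained in the classes $C_S$ of $\sim$ and $C'_S$ of $\sim'$, and put $\ell=\max(|C_S|,|C'_S|)$. Then
\[
\sum_{S\times S}\min(\xi,\xi')=\frac{|S|^2}{\ell}\ge2|S|-\ell\ge3|S|-|C_S|-|C'_S|.
\]
Different sets $S$ have different $C_S$ and different $C'_S$. Summing over $S$ gives $\sum\min(\xi,\xi')\ge3|A|-2|Y|\ge(1-6\theta)|Y|$, that is,
\begin{equation}\label{eq:xi}
\sum_{Y\times Y}|\xi-\xi\circ f|\le12\theta|Y|.
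\end{equation}
If $\Theta$ is equality, $\xi$ vanishes on at least half of each off-diagonal orbit. On such an orbit, therefore, $\EE\,\xi\le\mathcal V(\xi)\le K\mathcal E_F(\xi)$. Multiplying by the size of the orbit, summing and using~\eqref{eq:xi}, we find that the off-diagonal sum of $\xi$ is at most $12K\theta|Y|=3\delta|Y|$.
\end{proof}

We need a bounded family that expands on pairs and commutes with a long cycle; the cycle will play the role of the chain in Example~\ref{ex:chain}. We obtain it from the following version of the replacement product~\cite{RVW,ALW}. Below, a permutation of one factor acts on a product by fixing the other coordinate.

\begin{lemma}\label{lem:product}
Let $F$ be $K$-expanding on $Y$, and let $g\colon Y\times Z\to\RR$.
\begin{enumerate}
\item\label{enu:prod} If $F'$ is $K$-expanding on $Z$, then $\mathcal V(g)\le K\mathcal E_F(g)+K\mathcal E_{F'}(g)$.
\item\label{enu:skew} If $(a_y)_{y\in Y}$ is a $K$-expanding family on $Z$ and $\tau(y,z)=(y,a_y(z))$, then $\mathcal V(g)\le(2K+2K^2)\mathcal E_F(g)+K\mathcal E_{\{\tau\}}(g)$.
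\end{enumerate}
\end{lemma}
\begin{proof}
\noindent\ref{enu:prod}. Change one coordinate at a time.

\noindent\ref{enu:skew}. Let $\bar g(z)=\EE_yg(y,z)$. Then $\EE|g(y,z)-\bar g(z)|\le K\mathcal E_F(g)$. As $\tau$ is a permutation, the triangle inequality gives
\[
\EE_{y,z}|\bar g(z)-\bar g(a_y(z))|\le2K\mathcal E_F(g)+\mathcal E_{\{\tau\}}(g).
\]
Now $\mathcal V(\bar g)$ is at most $K$ times this quantity, and $\mathcal V(g)\le2K\mathcal E_F(g)+\mathcal V(\bar g)$.
\end{proof}

Let $L$ and $q$ be primes, and let $p$ be the least prime with $p\ge64\ln(4L)$. Let $P$ and $B$ be the projective lines over $\FF_q$ and $\FF_p$. Choose elements $a_b\in\ZZ_L$, for $b\in B$, such that
\begin{equation}\label{eq:bias}
|\EE_b\,\psi(a_b)|\le1/4\quad\text{for every non-trivial character $\psi$ of $\ZZ_L$.}
\end{equation}
They exist, as in~\cite{AR}: by Hoeffding's inequality, a random choice fails with probability at most $4Le^{-|B|/64}<1$.

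Let $F$ be the following family of ten permutations of $Y=P\times B\times\ZZ_L$: the matrices $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ acting on $P$; the same matrices acting on $B$; the map $(u,b,t)\mapsto(u,b,t+a_b)$; and the inverses of these five.

\begin{proposition}\label{prop:orbits}
The group generated by $F$ is transitive on $Y$. Its orbits on pairs $((u,b,t),(u',b',t'))$ are obtained by imposing one condition from each of the following lines:
\begin{enumerate}
\item $u=u'$; or $u\ne u'$;
\item $b=b'$ and $t'=t+s$, for a given $s\in\ZZ_L$; or $b\ne b'$.
\end{enumerate}
The family $F$ is $K$-expanding on every orbit, for an absolute constant $K$.
\end{proposition}
\begin{proof}
The listed sets are invariant and partition $Y\times Y$, and the diagonal is one of them. So it suffices to prove expansion on each of them. In this proof ``expanding'' means $K$-expanding for some absolute constant.

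By a consequence of Selberg's theorem~\cite[Section~4.4]{Lub}, the two matrices are expanding on $\mathrm{SL}_2(\FF_q)$, uniformly in the prime $q$. Pulling functions back to the group, they are expanding in every transitive action. This includes the actions on the points and on the pairs of distinct points of $P$. The same holds for $B$.

A family of translations of a finite abelian group is $2$-expanding if every non-trivial character has mean at most $1/2$ in absolute value on it. Indeed, for an indicator $g$, Fourier expansion gives $\mathcal E(g)\ge\operatorname{Var}(g)=\mathcal V(g)/2$. By~\eqref{eq:bias}, this applies to $(a_b)_b$ in $\ZZ_L$. It also applies to $((a_b,a_{b'}))_{b\ne b'}$ in $\ZZ_L^2$, where the means are bounded by
\[
\frac{|B|^2/4+|B|}{|B|(|B|-1)}\le\frac12.
\]
The conditions on the second line describe copies of $B\times\ZZ_L$, and the set $\{(b,b'):b\ne b'\}\times\ZZ_L^2$. Lemma~\ref{lem:product}~(\ref{enu:skew}) gives expansion on each of them. Lemma~\ref{lem:product}~(\ref{enu:prod}) combines this with the first line.
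\end{proof}

\section{Hardness on average}\label{sec:robust}

We can now prove our second main result. Call a graph \emph{$c$-incompressible} if every partition with at most $0.99n$ parts has mean inequity at least $c$.

\begin{theorem}\label{thm:robust}
There are absolute constants $c>0$ and $\Delta$ with the following property. For every $\epsilon\in(0,1/2)$ there is $k=O(\epsilon^{-1}\log\epsilon^{-1})$ such that both problems below are NP-hard, on graphs with in-degrees and out-degrees at most $\Delta$.
\begin{enumerate}
\item\label{enu:weights} Given $G$ with labels in $[0,\Delta]$, distinguish the case $\beta_G(\epsilon)\le k$ from the case in which $G$ is $c$-incompressible.
\item\label{enu:arcs} Given an unlabelled $G$, distinguish the case in which adding or deleting at most $\epsilon n$ arcs yields a graph whose minimum base has at most $k$ nodes, from the case in which $G$ is $c$-incompressible.
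\end{enumerate}
\end{theorem}
\begin{proof}
\noindent\emph{The construction.} For a prime $L$, define $\eta\colon\ZZ_L\to[0,1]$ on $0\le t<L$ by
\[
\eta(t)=\frac{2\min(t,L-t)}{L}\quad\text{for item~\ref{enu:weights}},\qquad
\eta(t)=\mathbf 1_{t<L/2}\quad\text{for item~\ref{enu:arcs}}.
\]
As $L$ grows, $\mathcal V(\eta)$ tends to $1/3$ and to $1/2$, respectively. Fix a prime $L=O(1/\epsilon)$ with $L\ge2/\epsilon$ and $\mathcal V(\eta)\ge1/4$. Fix $B$ and $(a_b)$ as in Section~\ref{sec:stability}, and put $k=|B|L=O(L\log L)$.

Take a formula as in Lemma~\ref{lem:pcp}, and a prime $q$ between $600m$ and $1200m$. Assign to each clause $\lfloor|P|/(2m)\rfloor$ points of $P$ of its own. Call these the \emph{clause points}, and the other points of $P$ \emph{plain}. At least a quarter of the points are clause points, and at least half are plain.

We define a port graph of scale $1$ on $(P\sqcup V)\times B\times\ZZ_L$. Since $|V|\le3m$, the subset $Y=P\times B\times\ZZ_L$ has at least $0.995n$ nodes. The ports are the ten permutations of $F$, extended to all nodes by letting the matrices that act on $P$ fix the elements of $V$. The heights are $h(u,b,t)=\eta(t)$, and
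\[
T(u,b,t)=\begin{cases}
((v_1,b,t),(v_2,b,t),(v_3,b,t))&\text{if $u$ is a point of the clause $(v_1,v_2,v_3)$,}\\
((u,b,t+1),(u,b,t),(u,b,t))&\text{if $u$ is plain or $u\in V$.}
\end{cases}
\]
Labels and in-degrees are bounded by absolute constants. So are out-degrees, because the ports are permutations, each variable occurs a bounded number of times, and each clause has at most $600$ points. For item~\ref{enu:arcs} all labels are integers, and we replace each arc by as many parallel unlabelled arcs as its label; this does not change $W$.

\smallskip
\noindent\emph{Satisfiable formulas.} Extend a satisfying assignment $\alpha$ by $0$ on $P$, and partition the nodes into $k$ parts according to
\[
\kappa(u,b,t)=(b,t+\alpha(u)).
\]
Each port maps parts into parts. The triple of a node in part $(b,t)$ has one entry in part $(b,t+1)$ and two in part $(b,t)$. So equivalent nodes agree, and the partition becomes exactly equitable if the height of each node $(u,b,t)$ is changed to $\eta(t+\alpha(u))$. For item~\ref{enu:weights}, this changes each height by at most $2/L\le\epsilon$, so $\beta_G(\epsilon)\le k$. For item~\ref{enu:arcs}, it adds or deletes one loop at no more than $2n/L\le\epsilon n$ nodes.

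\smallskip
\noindent\emph{Formulas far from satisfiable.} Let $K$ and $\gamma$ be the constants of Proposition~\ref{prop:orbits} and Lemma~\ref{lem:pcp}. Put $\theta=3c$ and $\delta=4K\theta$, where $c$ is so small that
\begin{equation}\label{eq:c}
3\delta<1/200,\qquad\delta+4c<1/4,\qquad6\theta+10\delta<\gamma.
\end{equation}
Suppose that some partition with at most $0.99n$ parts has mean inequity below $c$. We shall find an assignment that violates fewer than $\gamma m$ clauses.

Choose centers for which the errors $e(x)=d(\w_x,\cc_{[x]})$ have mean below $c$. Call $x$ \emph{good} if $e(x)<1/2$. By Lemma~\ref{lem:ports}, equivalent good nodes agree. At most $2cn\le\theta|Y|$ nodes are not good, and the mean of $e$ on $Y$ is at most $2c$. Apply Lemma~\ref{lem:stability} to the restriction of $\sim$ to $Y$, and let $\Theta$ be the resulting relation. The number of classes is at most $0.99n\le(1-1/200)|Y|$, so $\Theta$ is not equality.

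Let $O_s$ be the orbit of the pairs $((u,b,t),(u,b,t+s))$. We first show that \emph{$\Theta$ does not relate two distinct nodes with the same first coordinate}. Otherwise it contains either some $O_s$ with $s\ne0$, or the orbit given by $u=u'$ and $b\ne b'$. In both cases, by transitivity and because $L$ is prime, it contains every $O_s$. For random $u,b,t,t'$, the nodes $x=(u,b,t)$ and $y=(u,b,t')$ are then equivalent with probability at least $1-\delta$. When they are, Lemma~\ref{lem:ports} gives $|\eta(t)-\eta(t')|\le e(x)+e(y)$. Hence $1/4\le\mathcal V(\eta)\le\delta+4c$, contradicting~\eqref{eq:c}.

So $\Theta$ relates some $(u,b,t)$ and $(u',b',t')$ with $u\ne u'$. Take a third point $u''\in P$. By Proposition~\ref{prop:orbits}, $\Theta$ also relates $(u,b,t)$ and $(u'',b',t')$, hence it relates $(u',b',t')$ and $(u'',b',t')$. Thus $\Theta$ contains the orbit $O$ of the pairs that differ exactly in the first coordinate. We conclude that $\sim$ has density at least $1-\delta$ on $O$, and at most $\delta$ on $O_1$.

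Now choose at random a plain point $u_0$, a clause point $u$, and $(b,t)\in B\times\ZZ_L$. Consider the following four conditions, each listed with a bound on the probability that it fails:
\[
\begin{array}{ll@{\qquad\qquad}ll}
(u_0,b,t)\text{ is good}&(2\theta),&(u_0,b,t)\sim(u,b,t)&(8\delta),\\[2pt]
(u,b,t)\text{ is good}&(4\theta),&(u_0,b,t)\not\sim(u_0,b,t+1)&(2\delta).
\end{array}
\]
By~\eqref{eq:c}, we can fix $u_0,b,t$ so that all four hold for more than a fraction $1-\gamma$ of the clause points $u$. Let $C$ be the part of $(u_0,b,t+1)$, and define $\alpha(v)=\mathbf 1_C(v,b,t)$. For each such $u$, the part $C$ contains exactly one entry of $T(u_0,b,t)$. Since $(u_0,b,t)$ and $(u,b,t)$ agree, $C$ also contains exactly one entry of $T(u,b,t)$; that is, $\alpha$ satisfies the clause of $u$. All clauses have the same number of points, so $\alpha$ violates fewer than $\gamma m$ of them.
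\end{proof}

The value of $k$ in item~\ref{enu:weights} is optimal up to the logarithm: if $4k\epsilon<c$, Proposition~\ref{prop:closure} separates the two cases in polynomial time.

Adding or deleting an unlabelled arc changes the mean inequity by at most $1/n$. So the incompressible graphs of item~\ref{enu:arcs} need at least $cn$ such changes before their minimum base has at most $0.99n$ nodes. In particular, the cost of repairing a graph so that it has a small base, which is the concern of~\cite{BLM}, is NP-hard to approximate within any constant factor.

Item~\ref{enu:weights} also translates to labelled Markov chains. Reverse the arcs, divide the labels by a constant that bounds the total in-weights, and send the missing probability to a new absorbing state with a label of its own. Apart from the scaling, the extra component at most doubles the errors.

\section{Application: compression of neural networks}\label{sec:networks}

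In~\cite{BVM}, a multilayer perceptron is compressed by an approximate equitable partition that keeps the layers apart and leaves the input and output units alone. Call such a partition \emph{admissible}. The graphs above have cycles, but the lower bound on the error is already present with two hidden layers.

\begin{theorem}\label{thm:mlp}
Fix $k\ge2$ and $\delta>0$. Given a perceptron with one input, one output, integer weights and $n$ units in two hidden layers, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item some admissible $1$-equitable partition leaves $k+1$ hidden units;
\item every admissible $r$-equitable partition with $r<k$ leaves at least $n-n^\delta$ hidden units.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a formula, the first hidden layer has units $x_j,x'_j$ for $0\le j<k$, and $(v,j)$ for $v\in V$ and $0\le j<k-1$. The weight from the input is $2j$ for $x_j$, and $2j+2$ for $x'_j$ and $(v,j)$. Let $\ell_0,\ell_1,\dots$ list the following linear forms in the indicator of a set $C$ of these units:
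\[
\mathbf 1_C(x_j)-\mathbf 1_C(x'_j),\qquad
\sum_{i=1}^3\mathbf 1_C(v_i,j)-2\cdot\mathbf 1_C(x_j)-\mathbf 1_C(x_{j+1}),
\]
the first for all $j<k$, and the second for all clauses $(v_1,v_2,v_3)$ and all $j<k-1$. Write
\[
g(C)=\sum_i4^i\ell_i(C)=\sum_{x\in C}g_x.
\]
As $|\ell_i(C)|\le3$, we have $g(C)=0$ only if all the $\ell_i(C)$ vanish. If the first hidden layer has $n_1$ units, the second has units $z_i$ for $1\le i\le n_1^{\lceil1/\delta\rceil}$. The weight from $x$ to $z_i$ is $2k\,i\,g_x$, which has polynomially many bits. The weights into the output are arbitrary.

If $\alpha$ satisfies the formula, put $x_j,x'_j$ in part $j$ and $(v,j)$ in part $j+\alpha(v)$. The in-weights of part $j$ lie in $[2j,2j+2]$. Every part has $g(C)=0$, so all the $z_i$ can be merged without error.

Suppose that the formula is unsatisfiable, and take an admissible $r$-equitable partition with $r<k$. If $g(C)=0$ for every part $C$ of the first hidden layer, then $x_j\sim x'_j$ for all $j$. Moreover $x_j\sim x_{j+1}$, since otherwise the part of $x_{j+1}$ would define a satisfying assignment. So $x_0\sim x'_{k-1}$, which is impossible because their in-weights differ by $2k$. Hence some part has $g(C)\ne0$. The values $W(C,z_i)=2k\,i\,g(C)$ are then at least $2k$ apart, and no two of the $z_i$ are merged. There are $n-n_1\ge n-n^\delta$ of them.
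\end{proof}

\section{Conclusions}

If a graph is within $\epsilon$ of having a base with $k$ nodes, then for fixed $k$ an efficient algorithm can achieve full compression at error $k\epsilon$, and unless $\mathrm P=\mathrm{NP}$ it can guarantee none below it. Averaging the error gains at most a logarithmic factor. These are worst-case statements: they are compatible with the success of heuristics, but they show that any better guarantee needs assumptions on the graph beyond the existence of a good approximate base. We leave open whether the logarithm in Theorem~\ref{thm:robust} can be removed, and whether that theorem holds for undirected graphs.

\end{document}
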